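# Worst-Case Termination Time of the Trading Auction for Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-interested agents that must agree on one outcome often face a deadline, so the length of their negotiation matters. We study the trading auction for consensus (TACo) of Im, Fotiadis, Delahaye, Topcu, and Fridovich-Keil. For $n$ agents and $m$ choices, their termination bound allows $n((m+1)(n-1))^{nm}$ steps per cycle and does not count the steps between cycles. We reduce this factor to $n^m4^{(n-1)(m-1)}$, and to $n^{m+o(m)}$ for fixed $n$. We also bound the total number of steps, with linear dependence on the agents' initial disagreement. For every $n\ge3$, we construct bounded costs on which TACo takes at least $n\lceil n/2\rceil^{m-n+2}$ steps. Thus, for fixed $n\ge3$, fixed protocol parameters, and bounded costs, the worst-case time is exponential in $m$, with a base between $n/2$ and $n$. Finally, we change the rule for refining and ending the auction. With the same bids, and for a fixed decrement factor, the number of steps becomes polynomial in $n$, $m$, the normalized disagreement, and the logarithm of the precision.

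## I. Introduction

Multi-agent systems often have to adopt a single plan although their members prefer different ones. Aircraft approaching a common waypoint, for example, must settle on an arrival order before they get there. A negotiation protocol for such a system needs a guarantee on the time it takes to reach agreement.

Im et al. [1] introduced the trading auction for consensus (TACo) for this setting. Agents take turns selecting a choice and offering a secondary asset to the others. Whenever the auction repeats a state, the trading unit shrinks from $d$ to $\gamma d$. The main quantitative result of [1], its Theorem 4, bounds the number of steps spent within these cycles by

$$
\left\lceil\log_\gamma\frac{\varepsilon}{(m+1)d_0(n-1)b_{\max}}\right\rceil\cdot n\big((m+1)(n-1)\big)^{nm}. \tag{1}
$$

Here $d_0$ is the initial unit, $\varepsilon$ is the tolerance, and $b_{\max}$ is the largest valuation of the asset.

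Two questions remain. First, (1) omits the steps that lead to each cycle, so it does not bound the duration of the auction. Second, the simulations in [1] end far sooner than (1) permits, and sharper bounds are listed there as future work. One might therefore hope that the true worst case is polynomial.

We bound the full duration and show that it is exponential in the worst case once there are three agents. The analysis is organized around *common choices*, those that every agent has selected at the current trading unit. Such a choice appears quickly and stays nearly best for everyone. The exponential delay comes afterward, while the auction waits for an exact repetition.

This paper makes three contributions.

1. We replace the per-cycle factor in (1) by $n^m4^{(n-1)(m-1)}$, and by $n^{m+o(m)}$ for fixed $n$. We extend the bound to all steps, under arbitrary tie-breaking (Theorem 2).
2. For every $n\ge3$, we construct cycles of length at least $n\lceil n/2\rceil^{m-n+2}$ (Theorem 3). For fixed $n$, the base of our upper bound is therefore optimal within a factor of two.
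3. We show that the exponential factor disappears if each stage ends at the first common choice (Theorem 4). It also disappears for the original auction with two agents and fixed tie-breaking (Proposition 1).

## II. Related Work

The closest work is [1]. We use its observations that row sums of the profit matrix are periodic and that all agents select a given choice equally often in a cycle. We also follow its approach of bounding cycles by counting states. Later work places TACo inside an oversight loop and bounds the number of outer rounds, relying on [1] for termination of each auction [2]. See also the overview [3]. We know of no earlier improvement of (1) or exponential lower bound for TACo.

A second line of research treats auctions as optimization methods. Shrinking the bid increment is the scaling technique of Bertsekas [4], and subgradient analysis gives convergence rates for iterative auctions [5]. TACo's updates can be read as incremental subgradient steps [6]. Such analyses control objective values, whereas termination of TACo depends on an exact recurrence.

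Our tools come from combinatorial games. Each row of the profit matrix evolves as a *cup game*, in which a player repeatedly drains the fullest cup. The harmonic bound for that game goes back to Dietz and Sleator [7] and Adler et al. [8]. Lemma 1 uses the standard averaging proof, presented for example in [9].

Each column evolves by *chip-firing* [10] on a complete graph. Periods have been studied for parallel chip-firing [11], [12] and for a single greedy game [13], [14]. In TACo, $m$ games compete for the same turns. Our lower bound extends the pattern of the iterative Tower of Hanoi solution, where successive disks circulate in opposite directions [15]. Its analysis uses tagged particles and vacancies, a familiar device for exclusion processes [16].

## III. Trading Auction for Consensus

We recall the protocol of [1]. Throughout, $n\ge2$ and $m\ge2$.

### A. Key elements of TACo

Agent $i$ has a private cost $\mathcal C_{ij}$ for choice $j$ and a private valuation $b_i>0$ for the asset. The public offer and pay matrices $\mathcal O,\mathcal P\in\mathbb R^{n\times m}$ start at zero. Profits are

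$$
\mathcal J_{ij}=b_i(\mathcal O_{ij}-\mathcal P_{ij})-\mathcal C_{ij}.
$$

The protocol parameters are $d_0>0$, $\gamma\in(0,1)$, and $\varepsilon>0$.

### B. Auction mechanism

1. **Sequential play.** Agents $1,\dots,n$ move in cyclic order. The playing agent $i$ selects a choice $j$ that maximizes $\mathcal J_{ij}$. Unless stated otherwise, ties are broken arbitrarily.
2. **Matrix update.** With current unit $d$, the entry $\mathcal P_{ij}$ rises by $nd$, and each entry in column $j$ of $\mathcal O$ rises by $d$.
3. **Cycle detection.** The *state* consists of $\mathcal O-\mathcal P$ and the next agent to play. It is recorded after every step. When a recorded state recurs, the intervening steps form a *cycle*. The choices selected in it are *active*.
4. **Termination or refinement.** At a detected cycle, the auction ends if every agent's profits for the active choices differ by less than $\varepsilon$. Otherwise $d$ becomes $\gamma d$ and the record is restarted.

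Our results hold whether the test in rule 4 compares profits at the last step or over the whole cycle. We call the steps played with unit $d_r=d_0\gamma^r$ *stage $r$*, for $r=0,1,\dots$.

### C. Dynamics at a fixed trading unit

Put $q=n-1$ and $x_{ij}=\mathcal J_{ij}/(b_id)$. When agent $i$ selects $j$, the entry $x_{ij}$ falls by $q$ and the other entries of column $j$ rise by one. The *value* of this selection is $x_{ij}$ just before the step.

**Definition 1 (Play).** A play is a finite sequence of steps obeying rules 1 and 2 at a fixed $d$, starting from any real matrix and any agent.

Let $x(t)$ be the matrix after $t$ steps of a play. Let $N_{ij}(t)$ count the selections of $j$ by $i$, and put $N_j=\sum_iN_{ij}$. Then

$$
x_{ij}(t)=x_{ij}(0)+N_j(t)-nN_{ij}(t). \tag{2}
$$

Column sums of $x$ are therefore constant. Over a cycle, (2) gives $nN_{ij}=N_j$, so every agent selects every active choice [1, Lemma 3]. Traversing a cycle twice is again a play.

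**Definition 2 (Common choice and exploratory step).** A choice $j$ is common at time $t$ if $N_{ij}(t)>0$ for every $i$. A step is exploratory if it selects a choice that was not common before the step.

**Definition 3 (Disagreement).** The disagreement of a state is

$$
\Gamma=\sum_i\max_j\frac{\mathcal J_{ij}}{b_i}-\max_j\sum_i\frac{\mathcal J_{ij}}{b_i}\ \ge0 .
$$

We write $\Gamma_r$ for its value at the start of stage $r$. In particular,

$$
\Gamma_0=\min_j\sum_i\frac{\mathcal C_{ij}}{b_i}-\sum_i\min_j\frac{\mathcal C_{ij}}{b_i}.
$$

We also use the constants

$$
H=\sum_{l=1}^{m-1}\frac1l,\qquad w=(n-1)(1+H),\qquad \kappa=1+\lceil H\rceil .
$$

Thus $w=O(n\log m)$ and $\kappa=O(\log m)$.

## IV. Termination Bound for TACo

The argument has three parts. We first show that a selected choice stays close to the selecting agent's best choice. We then deduce that few steps are exploratory. Finally, we count the states that can occur between two exploratory steps. All proofs are in the Appendix.

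### A. Profit differences between selected choices

In one round, agent $i$ lowers a largest entry of its row by $q$, and the other agents add a total of $q$ to that row. This is a cup game, so the row maximum cannot climb far.

**Lemma 1 (Selected choices stay near the top).** Consider a play, and put $\Lambda_i(t)=\max_jx_{ij}(t)$. After agent $i$ makes a selection of value $v$, every entry of row $i$ stays at most $v+qH$. Moreover:

- (a) $\Lambda_i(t)\le\Lambda_i(0)+w$ for all $t$;
- (b) $x_{ij}(t)\ge\Lambda_i(t)-w$ whenever $N_{ij}(t)>0$.

This lemma replaces the factor $m+1$ in [1, Theorem 2] by $1+H$.

**Theorem 1 (Logarithmic profit differences in a cycle).** Let $\mathcal J$ and $\mathcal J'$ be profit matrices occurring in a cycle with unit $d$. For every agent $i$, active choice $j$, and arbitrary choice $k$,

$$
\mathcal J'_{ik}-\mathcal J_{ij}\le w\,d\,b_i .
$$

Consequently, the number of stages is at most

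$$
R=\min\{r\ge1:\ w\,b_{\max}d_0\gamma^{r-1}<\varepsilon\}\ \le\ 2+\max\Big\{0,\log_{1/\gamma}\frac{w\,b_{\max}d_0}{\varepsilon}\Big\}.
$$

### B. Number of exploratory steps

If some agent never selects a choice, the agents who do select it keep losing profit on it. Lemma 1 limits this loss in terms of the initial disagreement.

**Lemma 2 (Few steps are exploratory).** A play that starts with disagreement $\Gamma$ has at most $m(\Gamma/d+nw+1)$ exploratory steps.

### C. Number of states between exploratory steps

The bound (1) counts the entries of the profit matrix independently. By (2), however, the single residue $N_j\bmod n$ determines all of column $j$ modulo $n$. Similar columns are constrained further.

**Lemma 3 (Close columns move together).** Suppose a play starts with $|x_{ij}(0)-x_{ik}(0)|<1$ for every $i$. Whenever $N_j(t)\equiv N_k(t)\pmod n$, columns $j$ and $k$ of $x(t)-x(0)$ are equal.

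When $m$ is large, the residues and a few representative columns thus determine the whole state.

**Lemma 4 (State count).** During any interval of a play that contains no exploratory step, the number of distinct states is at most

$$
B=n^m\min\Big\{4^{(n-1)(m-1)},\ (2\kappa)^{n^2(n\kappa)^n}\Big\}. \tag{3}
$$

The first term gives $B=2^{O(nm)}$ for all $n$ and $m$. The second is smaller only when $m$ is very large relative to $n$. For fixed $n$, its logarithm is $O((\log m)^n\log\log m)$, so $B=n^{m+o(m)}$.

### D. Total number of steps

**Theorem 2 (Termination bound for TACo).** For all $n,m\ge2$, all costs and positive valuations, and any tie-breaking, every detected cycle has at most $B$ steps. TACo spends at most $RB$ steps within these cycles, and it terminates after at most $MB$ steps in total, where

$$
M=m\left(\frac{\Gamma_0}{d_0}+\frac{3nwR}{\gamma}\right). \tag{4}
$$

**Remark 1 (Dependence on the costs).** A term linear in $\Gamma_0/d_0$ is unavoidable. One step lowers $\Gamma/d$ by at most $q$, and Theorem 1 gives $\Gamma\le nwd_0$ at the first cycle. Every instance therefore takes at least $(\Gamma_0/d_0-nw)/q$ steps.

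## V. Exponentially Long Cycles

We now show that Theorem 2 has nearly the right growth in $m$. We first choose costs that make TACo simulate a game of circulating tokens. We then route the tokens so that they return to their starting positions together only after exponentially many steps.

### A. Choices as circulating tokens

**Definition 4 (Token game).** Each token has a number, a *route* that is a cyclic ordering of all agents, and an agent that currently holds it. Agents play in the order $1,\dots,n$. The playing agent passes its lowest-numbered token to the next agent on that token's route. The game is *live* if the playing agent always holds a token. A cycle is a nonempty sequence of steps that restores all token positions and the playing agent.

**Lemma 5 (TACo simulates live token games).** Consider a live game with $m$ tokens. Let $\delta_{ij}\in\{0,\dots,n-1\}$ be the number of moves that token $j$ initially needs to reach agent $i$, and set

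$$
\mathcal C_{ij}=b_id_0\Big(\delta_{ij}+\frac{j}{m+1}\Big). \tag{5}
$$

Throughout stage 0, each agent's unique best choice is the token it passes. A TACo state repeats exactly when the token positions and the playing agent repeat.

Label the agents modulo $n$. A *forward* token moves from $i$ to $i+1$, and a *backward* token moves from $i$ to $i-1$.

**Example 1 (Three agents and three choices).** Take $b_i=1$, $d_0=4$, and

$$
\mathcal C=\begin{bmatrix}1&10&3\\9&2&7\\5&6&11\end{bmatrix}.
$$

Token 1 is backward, and tokens 2 and 3 are forward. They start at agents 1, 2, and 1, respectively. The initial state returns after the twelve steps below.

| Step | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Agent | 1 | 2 | 3 | 1 | 2 | 3 | 1 | 2 | 3 | 1 | 2 | 3 |
| Selection | 1 | 2 | 1 | 3 | 1 | 2 | 1 | 3 | 1 | 2 | 1 | 3 |

As in the Tower of Hanoi, the first token takes half of the moves and the second takes half of the rest.

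### B. Prescribing each token's share of the moves

With more agents, a token can take a smaller fraction of the moves left by its predecessors. The denominators of these fractions force a long cycle.

**Lemma 6 (Shares in a cycle).** Let $n\ge3$. Let $k_0,\dots,k_p$ be integers with $k_0=1$, $|k_j-k_{j-1}|=1$, $0<k_j<n$ for $j<p$, and $k_p\in\{0,n\}$. Put

$$
a_j=\begin{cases}k_{j-1},&k_j<k_{j-1},\\ n-k_{j-1},&k_j>k_{j-1}.\end{cases}
$$

There is a live game with $p$ tokens that has the following property. In any cycle, let $L_j$ count the moves of tokens numbered above $j$, so that $L_0$ is the cycle length. Then every $L_j$ is a multiple of $n$, and

$$
L_j=\Big(1-\frac1{a_j}\Big)L_{j-1},\qquad 1\le j\le p. \tag{6}
$$

### C. Lower bound on the termination time

Letting $k_j$ oscillate near $n/2$ makes almost every $a_j$ close to $n/2$.

**Theorem 3 (Lower bound for TACo).** Let $n\ge3$, $m\ge2$, and $K=\lceil n/2\rceil$. For all valuations and protocol parameters, there are costs with $0<\mathcal C_{ij}<nb_id_0$ for which stage 0 has no ties and the first cycle has length at least

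$$
n\cdot\max\Big\{K^{\,m-2K+3},\ (n-1)^{\lfloor(m-1)/2\rfloor}\Big\}. \tag{7}
$$

TACo takes at least this many steps on that instance.

These costs satisfy $\Gamma_0<n^2d_0$. Since $M$ grows polynomially in $m$ when the other data are fixed, Theorems 2 and 3 give the following consequence.

**Corollary 1 (Growth rate in the number of choices).** Fix $n\ge3$, the valuations, the protocol parameters, and a number $G\ge n^2d_0$. Let $T(m)$ be the largest number of steps that TACo takes on instances with $m$ choices and $\Gamma_0\le G$. Then

$$
\Big\lceil\frac n2\Big\rceil\le\liminf_{m\to\infty}T(m)^{1/m}\le\limsup_{m\to\infty}T(m)^{1/m}\le n .
$$

In contrast, the $m$-th root of (1) tends to infinity with $m$.

**Remark 2 (Size and robustness).** The waypoint experiments in [1] use $n=4$ and $m=24$. At this size, the per-cycle factor in (1) is about $4\cdot10^{180}$, while $B=4^{93}\approx10^{56}$. Theorem 3 gives costs that require at least $2^{25}$ steps, which is more than a year at one broadcast per second. These costs are constructed, not drawn from the waypoint model. They are nevertheless robust: each selection wins by at least $1/(m+1)$ in normalized units, so changing each $\mathcal C_{ij}$ by less than $b_id_0/(2m+2)$ leaves stage 0 unchanged.

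## VI. Removing the Exponential Factor

### A. A variation based on common choices

By Lemma 1, a common choice is already nearly best for all agents. In Example 1, choice 1 is common after five steps. This suggests replacing rules 3 and 4 by the following rule.

**Common-choice rule.** End the stage as soon as some choice $j$ has been selected by every agent during that stage. Each agent reports whether $\max_k\mathcal J_{ik}-\mathcal J_{ij}<\varepsilon$. If all agents confirm, adopt $j$ and settle its transfers. Otherwise multiply $d$ by $\gamma$ and begin a new stage.

The end of a stage can be read from the broadcast selections. As in the original termination test, each agent supplies one additional bit per stage. The list of past states is replaced by an $n\times m$ table of bits.

**Theorem 4 (Termination under the common-choice rule).** For all $n,m\ge2$, all costs and positive valuations, and any tie-breaking, the modified auction terminates within

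$$
M=O\Big(\frac{m\Gamma_0}{d_0}+\frac{R\,n^2m\log m}{\gamma}\Big)
$$

steps. At the final transfers, its outcome $j^\star$ is within $\varepsilon$ of every agent's best profit. Moreover,

$$
\sum_i\frac{\mathcal C_{ij^\star}}{b_i}<\min_k\sum_i\frac{\mathcal C_{ik}}{b_i}+\varepsilon\sum_i\frac1{b_i}.
$$

### B. The original auction with two agents

With two agents and consistent tie-breaking, a cycle follows the first common choice within one step. The assumption $n\ge3$ in Theorem 3 is therefore necessary.

**Proposition 1 (Two agents).** If $n=2$ and each agent breaks ties by a fixed ranking of the choices, the original TACo terminates within $M$ steps.

## VII. Conclusion

We bounded the full duration of TACo. For a fixed number $n\ge3$ of agents, fixed protocol parameters, and bounded costs, its worst-case time is exponential in $m$, with a base between $\lceil n/2\rceil$ and $n$. The delay is caused by waiting for an exact repetition, and the common-choice rule removes it without changing the bidding rule.

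Two gaps remain. The exact base is undetermined. For fixed $m$ and growing $n$, our lower bound is polynomial in $n$, while our upper bound is exponential.

## Appendix: Proofs of Main Results

**Proof of Lemma 1.** Let $A_k$ be the average of the $k$ largest entries of row $i$ just before a turn of agent $i$. Consider any time after that turn and before its next one. A largest entry has been lowered by $q$, and the row has received nonnegative increments totaling at most $q$.

Take any $k$ entries. If they include the lowered entry, their new average is at most $A_k$. Otherwise $k<m$. Adjoining a largest entry cannot decrease their old average, so that average was at most $A_{k+1}$. Their new average is then at most $A_{k+1}+q/k$. Hence the inequalities

$$
A_k\le v+q\sum_{l=k}^{m-1}\frac1l,\qquad 1\le k\le m,
$$

are preserved from one turn to the next and hold at intermediate times. They hold just before the selection of value $v$. Taking $k=1$ proves the first claim.

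Up to agent $i$'s first selection, its row maximum is at most $\Lambda_i(0)+q$. Applying the first claim to that selection gives (a).

For (b), let $v$ be the value of the latest selection of $j$ by $i$. Then

$$
x_{ij}(t)\ge v-q\ge\Lambda_i(t)-qH-q=\Lambda_i(t)-w. \qquad\blacksquare
$$

**Proof of Theorem 1.** Traverse the cycle twice, and let $v$ be the least value of a selection by agent $i$. During the first traversal, this agent makes a selection of value $v$ and selects every active choice.

Throughout the second traversal, the active entries of row $i$ are therefore at least $v-q$. By Lemma 1, all entries of that row are at most $v+qH$. Multiplying the difference by $db_i$ gives the stated bound.

Since $wd_{R-1}b_{\max}<\varepsilon$, any cycle in stage $R-1$ passes the termination test. ∎

**Proof of Lemma 2.** Suppose $j$ is not common at time $t$. Let $A$ be the set of agents that have selected it, so $|A|\le n-1$. By (2) and Lemma 1(b),

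$$
N_j(t)\le(n-|A|)N_j(t)=\sum_{i\in A}\big(x_{ij}(0)-x_{ij}(t)\big)\le\sum_{i\in A}\big(\Lambda_i(0)-\Lambda_i(t)+w\big).
$$

By Lemma 1(a), the last summand is nonnegative for every agent, so we may extend the sum to all agents. Also, $\sum_i\Lambda_i(t)$ is at least the largest column sum, which is constant. Hence

$$
N_j(t)\le\sum_i\Lambda_i(0)-\max_k\sum_ix_{ik}(0)+nw=\frac\Gamma d+nw .
$$

Apply this at the last time when $j$ is not common. At most one further selection of $j$ is exploratory. Summing over $j$ completes the proof. ∎

**Proof of Lemma 3.** Put $u_i=N_{ij}-N_{ik}$ and $U=\sum_iu_i$. By (2),

$$
x_{ij}(t)-x_{ik}(t)=\theta_i+U-nu_i,\qquad \theta_i=x_{ij}(0)-x_{ik}(0)\in(-1,1).
$$

We claim that $\max_iu_i-\min_iu_i\le1$ at all times. Initially $u=0$. A step changes at most one coordinate, by one, so the claim is preserved whenever $u$ is constant.

Suppose the range of $u$ is exactly one. If $u_i$ is maximal, then $U-nu_i\le-1$, so $x_{ij}<x_{ik}$. Agent $i$ cannot select $j$, and $u_i$ cannot increase. If $u_i$ is minimal, then $U-nu_i\ge1$, so $x_{ij}>x_{ik}$. Agent $i$ cannot select $k$, and $u_i$ cannot decrease. This proves the claim.

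If the range is one, then $1\le U-n\min_iu_i\le n-1$. Thus $U\equiv0\pmod n$ forces $u$ to be constant. In that case $U-nu_i=0$ for every $i$, as required. ∎

**Proof of Lemma 4.** Suppose steps $t_0+1,\dots,t_1$ are not exploratory. We count the states at times $t_0,\dots,t_1$ and may assume $t_1>t_0$. Let $Q\neq\emptyset$ be the set of choices common at time $t_0$. Only columns in $Q$ change during the interval.

Let $\tau_i(t)\in\{0,\dots,q\}$ be the number of steps to be played before agent $i$'s next turn. A step by $i$ raises $\tau_i$ by $q$, and any other step lowers it by one. Therefore

$$
\sum_{j\in Q}x_{ij}(t)+\tau_i(t)\quad\text{is constant for }t_0\le t\le t_1. \tag{8}
$$

Call $\big(N_j(t)-N_j(t_0)\bmod n\big)_{j\in Q}$ the *signature* at time $t$. There are at most $n^m$ signatures. The sum of a signature's entries determines $t-t_0$ modulo $n$, and hence the playing agent. By (8), the signature determines each row sum over $Q$. By (2), it determines each entry modulo $n$. We bound the number of states with a given signature in two ways.

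*First count.* Fix $i$, and let $v$ be the least value of a selection by $i$ up to time $t_1$. Agent $i$ has selected every $j\in Q$ by time $t_0$. Hence $x_{ij}(t)\ge v-q$ for these choices throughout the interval. Define

$$
F(t)=\sum_{j=1}^m\max\{x_{ij}(t)-v+q,\,0\}+\tau_i(t).
$$

Just before the selection of value $v$, we have $F\le mq$. Up to time $t_1$, every selection by $i$ has value at least $v$. It lowers the sum by exactly $q$ and so leaves $F$ unchanged. A step by another agent raises the sum by at most one and lowers $\tau_i$ by one. Thus $F(t_1)\le mq$, and (8) gives

$$
\sum_{j\in Q}\big(x_{ij}(t)-v+q\big)\le mq<mn,\qquad t_0\le t\le t_1 .
$$

Given the signature, row $i$ is determined by the nonnegative integers $\lfloor(x_{ij}-v+q)/n\rfloor$ for $j\in Q$. Their sum $s$ is fixed by the signature and is at most $m-1$. The number of possible rows is therefore at most

$$
\binom{s+|Q|-1}{|Q|-1}\le2^{2m-2}.
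$$

The constant column sums determine the last row from the others. This leaves at most $4^{(n-1)(m-1)}$ states per signature.

*Second count.* By Lemma 1(b), the entries of any row on $Q$ differ by at most $w$ at each time in the interval. At time $t_0$, their integer parts thus take at most $\lceil w\rceil+1\le n\kappa$ values. Group the columns in $Q$ by the vector $(\lfloor x_{ij}(t_0)\rfloor)_{i=1}^n$. There are at most $(n\kappa)^n$ groups.

Apply Lemma 3 to the play beginning at $t_0$. Two columns in the same group with equal signature entries have the same displacement since $t_0$. Given the signature, the state is therefore determined by one representative column for each group and residue. These columns have at most $n^2(n\kappa)^n$ entries in total.

Each such entry is known modulo $n$. It also lies within $w$ of its row's mean over $Q$, which is known. Since $2w<2n\kappa$, it has at most $2\kappa$ possible values. This gives the second term in (3). ∎

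**Proof of Theorem 2.** A detected cycle has as many distinct states as steps. In the play that traverses it twice, every active choice is common after the first traversal. The second traversal has no exploratory step, so Lemma 4 bounds its length by $B$. Theorem 1 then gives the bound $RB$.

By Lemma 2, any initial part of stage $r$ has at most

$$
I_r=m(\Gamma_r/d_r+nw+1)
$$

exploratory steps. The first step is exploratory. The states reached after steps $1,2,\dots$ therefore split into at most $I_r$ intervals to which Lemma 4 applies. At most $I_rB$ of these states are distinct, so the stage ends within $I_rB+1\le(I_r+1)B$ steps.

For $r\ge1$, take an active choice $j$ of the cycle that ended stage $r-1$. At that moment, Theorem 1 gives

$$
\Gamma_r\le\sum_i\frac{\max_k\mathcal J_{ik}-\mathcal J_{ij}}{b_i}\le nwd_{r-1}=\frac{nwd_r}{\gamma}. \tag{9}
$$

There are at most $R$ stages, and $m+1\le mnw$. Consequently,

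$$
\sum_r(I_r+1)\le\frac{m\Gamma_0}{d_0}+R\Big(\frac{mnw}{\gamma}+mnw+m+1\Big)\le M. \tag{10}
$$

The total number of steps is at most $MB$. ∎

**Proof of Lemma 5.** Let $\delta_{ij}(t)$ be the number of moves that token $j$ needs to reach agent $i$ at time $t$. We show inductively that

$$
x_{ij}(t)=-\delta_{ij}(t)-\frac{j}{m+1}.
$$

This holds initially by (5). The playing agent $i$ holds some token, and $0<j/(m+1)<1$ for every $j$. Its unique best choice is therefore the lowest-numbered token $j$ that it holds.

Passing this token changes $\delta_{ij}$ from $0$ to $q$ and lowers its distance to every other agent by one. This is exactly the TACo update. The displayed identity also shows that $x$ and the token positions determine each other. ∎

**Proof of Lemma 6.** Choose sets $S_0,\dots,S_p\subseteq\mathbb Z_n$ with $|S_j|=k_j$ and $S_0=\{1\}$, such that $S_{j-1}$ and $S_j$ differ in a single element $z_j$. Place the tokens as follows.

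- If $S_j=S_{j-1}\setminus\{z_j\}$, token $j$ is forward and is held by agent $z_j$.
- If $S_j=S_{j-1}\cup\{z_j\}$, token $j$ is backward and is held by agent $z_j-1$.

We show that this description persists, with unchanged set sizes and with $S_0=\{i\}$ for the playing agent $i$.

*Liveness.* Call a set *open* if it contains $i$ but not $i+1$. The set $S_0$ is open. The set $S_p$ is not, because it is empty or full. Let $j$ be the first index for which $S_j$ is not open.

For $1\le l<j$, both $S_{l-1}$ and $S_l$ are open. Hence $z_l\notin\{i,i+1\}$, and agent $i$ does not hold token $l$. In passing from $S_{j-1}$ to $S_j$, either $i$ is removed or $i+1$ is added. In both cases agent $i$ holds token $j$, so it passes that token.

Now replace $i$ by $i+1$ in $S_0,\dots,S_{j-1}$, and leave the other sets unchanged. Then $S_0=\{i+1\}$, and every $z_l$ with $l\ne j$ is unchanged. If token $j$ is forward, $z_j$ changes from $i$ to $i+1$. If it is backward, $z_j$ changes from $i+1$ to $i$, which places the token at $i-1$. The description is preserved, so the game is live.

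*Shares.* The token positions and the playing agent determine all the sets, so the sets return after a cycle. Every token completes a whole number of laps, so each $L_j$ is a multiple of $n$.

The set $S_{j-1}$ changes exactly at the $L_{j-1}$ moves of tokens numbered at least $j$. At each such move, one element hops forward into a vacant site. Equivalently, one vacancy hops backward.

If token $j$ is forward, $z_j$ marks one of the $a_j$ elements of $S_{j-1}$. If it is backward, $z_j$ marks one of the $a_j$ vacancies. By the update above, the marked object hops exactly when token $j$ moves.

Lift these $a_j$ objects to integers

$$
y_1<y_2<\dots<y_{a_j}<y_1+n,
$$

with $y_1$ marked. Hops preserve the inequalities. After a cycle, $y_1$ has shifted by a multiple of $n$, and the set of residues is unchanged. The inequalities force every $y_l$ to have shifted by the same amount.

All hops of these objects go in one direction, so each object has hopped equally often. Token $j$ has therefore moved $L_{j-1}/a_j$ times, which proves (6). ∎

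**Proof of Theorem 3.** By Lemma 5, it suffices to construct a live token game for each term of (7). Every cycle has at least $n$ steps, so a term with a nonpositive exponent holds in any live game.

*First term, odd $n$.* Here $n=2K-1$. Put $s=m-2K+3\ge1$, and choose $k_0,\dots,k_m$ in three parts:

1. Rise from $1$ to $K-1$, using $K-2$ indices.
2. Alternate between $K-1$ and $K$, using $s$ indices.
3. Fall from $K-1$ to $0$, or rise from $K$ to $n$, using $K-1$ indices.

In the first part $a_j=n-j\ge2$, so (6) gives $0<L_{K-2}\le L_0$. In the second part, an upward move has $a_j=n-(K-1)=K$, and a downward move also has $a_j=K$. Hence

$$
K^s\,\frac{L_{K-2+s}}{n}=(K-1)^s\,\frac{L_{K-2}}{n}.
$$

Both fractions are integers, and $K$ is coprime to $K-1$. Thus $K^s$ divides $L_{K-2}/n$, and $L_0\ge nK^s$.

*First term, even $n$.* Take the preceding game for $n-1=2K-1\ge3$ agents. Insert agent $n$ directly after agent $n-1$ in every route and in the order of play. Initially it holds no token.

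In each round, agent $n$ receives one token from agent $n-1$ and immediately passes it to that token's former destination. The new game is live, and each of its rounds has the same effect as a round of the old game. Its cycles therefore have at least $K^s$ rounds, or $nK^s$ steps.

*Second term.* Put $s=\lfloor(m-1)/2\rfloor$. Apply Lemma 6 with $p=2s+1$ and the sequence that starts at $1$, makes $s$ round trips $1\to2\to1$, and ends at $0$. If $m$ is even, add an arbitrary token numbered $m$. It never moves, because the playing agent always holds a lower-numbered token. By (6),

$$
2^s(n-1)^s\,\frac{L_{2s}}n=(n-2)^s\,\frac{L_0}n .
$$

Since $n-1$ and $n-2$ are coprime, $(n-1)^s$ divides the positive integer $L_0/n$.

Finally, the costs (5) lie in the stated range, and TACo cannot terminate before completing its first cycle. ∎

**Proof of Theorem 4.** Every step of a stage is exploratory. By Lemma 2, stage $r$ ends within $I_r=m(\Gamma_r/d_r+nw+1)$ steps. At its end, Lemma 1(b) shows that the common choice $j$ satisfies

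$$
\max_k\mathcal J_{ik}-\mathcal J_{ij}\le wd_rb_i\qquad\text{for every }i.
$$

The test therefore passes in stage $R-1$ at the latest. The same inequality gives (9), so (10) bounds the total number of steps by $M$.

At termination, $\mathcal J_{ik}-\mathcal J_{ij^\star}<\varepsilon$ for all $i$ and $k$. Divide by $b_i$ and sum over $i$. Every column of $\mathcal O-\mathcal P$ sums to zero, so the left side becomes $\sum_i(\mathcal C_{ij^\star}-\mathcal C_{ik})/b_i$. This proves the cost bound. ∎

**Proof of Proposition 1.** Fix a stage $r$. Agent $i$ strictly ranks the pairs $(x_{ij},j)$, first by value and then by its tie-breaking order, and selects the top pair. Call a step an *echo* if it selects the same choice as the preceding step of the stage. Since $n=2$, those two steps cancel.

Until an echo occurs, each agent's successive selected pairs strictly decrease in rank. Indeed, its previous selection lowered the selected entry. The only entry that can have risen since then belongs to the choice just selected by the other agent, and selecting that choice would be an echo.

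If no choice becomes common during the stage, the stage has at most $I_r$ steps. Otherwise, let step $t$ be the first to make a choice $j$ common. Then $2\le t\le I_r$.

Suppose the stage continues, and let $i$ play step $t+1$. This agent has selected $j$ before, most recently with some value $v$. Step $t$ is the other agent's first selection of $j$, so it restores $x_{ij}$ to $v$. The pair selected at step $t+1$ thus ranks at least as high as the earlier pair $(v,j)$. Hence an echo occurs by step $t+1$.

An echo at step $s\ge3$ repeats the state recorded after step $s-2$. An echo at step 2 restores the initial state, so step 3 repeats step 1. In either case, the stage ends by step $t+1\le I_r+1$. Summing with (10) completes the proof. ∎
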